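# THE LIMITS OF ACCURACY OF A COMPLEXITY PENALTY FOR GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine with $d$ parameters is trained by gradient descent on $n$ random examples. We ask how closely the training error plus a data-based penalty can match the expected generalization error at epoch $t$. Wang and Venkatesh obtained a remainder $\mathcal O(n^{-3\delta})$, $\delta\le\frac12$, for training started within $\mathcal O(n^{-\delta})$ of a nondegenerate minimum. We show that a penalty which agrees with theirs to leading order has remainder at most $\exp(-\sqrt n/\ln n)$, at all epochs and on any compact part of the basin of attraction. The loss needs only two continuous derivatives. For the first $c\sqrt{n/d}$ epochs, a remainder smaller than every power of $1/n$ is attainable with no assumption on the shape of the error surface or on the initial point. Both results are sharp up to logarithms. No penalty can guarantee a remainder below $\exp(-C\sqrt{n\ln n/d})$, even for strongly convex losses. On general error surfaces, no penalty can guarantee a remainder $o(1/n)$ after $C\sqrt{n\ln n/d}$ epochs.

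## 1 INTRODUCTION

The training error of a learning machine tends to understate its error on new data. Information criteria add a penalty whose mean should equal the discrepancy. Akaike's criterion (AIC) [1] does this for a correctly specified model fitted to completion, and Takeuchi's criterion [2] allows misspecification. What the penalty fails to account for is the remainder, or bias, of the criterion.

Wang and Venkatesh [3] brought training time into this picture. Write $\mathcal E$ and $\mathcal E_n$ for the expected and empirical errors, and $\theta_t$ for the $t$th iterate of gradient descent with rate $\epsilon$. Their main theorem states that

$$\mathbb E\,\mathcal E(\theta_t)=\mathbb E\,\mathcal E_n(\theta_t)+\mathbb E\,C(n,d,t)+\mathcal O(n^{-3\delta}),\qquad C(n,d,t)=\frac1n\sum_{i=1}^d\frac{\nu_i}{\lambda_i}\big[1-(1-\epsilon\lambda_i)^t\big].\tag{1}$$

Here the $\lambda_i$ are the eigenvalues of the empirical Hessian at $\theta_t$, and the $\nu_i$ are the empirical second moments of the loss gradient along its eigenvectors. The statement is uniform in $t$. It requires a nondegenerate minimum $\theta^*$ and an initial point within $\mathcal O(n^{-\delta})$ of it, where $0<\delta\le\frac12$. The remainder is at best $\mathcal O(n^{-3/2})$, and it is of smaller order than the penalty only if $\delta>\frac13$. Flat error surfaces are left open.

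Later work has advanced on several sides. For a fully fitted regular model, Yanagihara and Fujisawa [4] remove the bias to any fixed order by combining leave-$j$-out criteria. Along a gradient descent path on which the Hessian is positive definite and Lipschitz, Luo, Ren and Barber [5] approximate leave-one-out cross-validation to within $\mathcal O(n^{-2})$. Li and Giessing [6] prove a time-uniform linearization and central limit theorem for gradient flows that converge to a nondegenerate minimum. For high-dimensional linear models, consistent estimates of the error along the path are given in [7, 8]. For general nonlinear machines, the published remainders we know of are fixed powers of $1/n$, and they rest on nondegeneracy.

We determine, up to logarithmic factors, how long nondegeneracy can be dispensed with and what the exponent of the smallest remainder is. Theorem 1 treats arbitrary error surfaces, with explicit dependence on $d$. It gives bias $\mathcal O(e^{-\sqrt{n/d}})$ for $t\le c\sqrt{n/d}$. Theorem 2 is the direct improvement of (1). It replaces the shrinking neighborhood by the basin of attraction and the remainder by $\exp(-\sqrt n/\ln n)$. It assumes no additional smoothness, and its penalty has no tuning constants. Theorem 3 gives lower bounds that apply to every statistic.

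A Taylor expansion cannot reach this accuracy with two derivatives. We use instead the fact that gradient descent sees the sample only through a limited number of sums. Such a procedure is nearly insensitive to whether examples have been duplicated. We can therefore free examples for validation by duplicating others, and then extrapolate to the case of no duplicates.

Several ingredients are borrowed. Linear combinations of validation errors appear in [4], and the repetition of examples to imitate a larger sample appears in [9]. Our extrapolation nodes adapt Špalek's construction [10]. The analysis uses global hypercontractivity [11, 12], reverse hypercontractivity [13], and a decomposition of rectangles from communication complexity [14, 15]. We prove the versions that we need.

## 2 THE LEARNING PROBLEM

The examples $z_i=(x_i,y_i)$, $1\le i\le n$, are independent with unknown distribution $P$ on a compact metric space $\mathcal Z$. Their empirical distribution is $P_n$. The parameter $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, and $q(z,\theta)$ is the loss. We always assume:

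**A1** The loss $q$, and its gradient $\nabla q$ and Hessian $\nabla^2q$ in $\theta$, are continuous on $\mathcal Z\times\Theta$.

This corresponds to the smoothness and compact support assumptions of [3]. It holds for square loss and any feedforward network with smooth activations, however redundant its parameters are. Let $L>0$ bound $|q|$, $|\nabla q|$ and $\|\nabla^2q\|$, and put

$$\kappa\triangleq\ln\max\Big\{1,\ \sup_{z,\theta}\|I-\epsilon\nabla^2q(z,\theta)\|\Big\}\le\epsilon L .$$

For a convex loss with $\epsilon L\le2$ we have $\kappa=0$.

For a distribution $Q$ on $\mathcal Z$ let $\mathcal E_Q(\theta)\triangleq\int q(z,\theta)\,Q(dz)$. Thus $\mathcal E=\mathcal E_P$ and $\mathcal E_n=\mathcal E_{P_n}$. Training on $Q$ from a nonrandom initial point $\theta_0$ produces

$$\theta_{t+1}(Q)=\Pi\big(\theta_t(Q)-\epsilon\nabla\mathcal E_Q(\theta_t(Q))\big),$$

where $\Pi$ is the Euclidean projection onto $\Theta$. The projection acts only when a step would leave the parameter set. We write $\theta_t=\theta_t(P_n)$.

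*On notation:* A prime denotes transposition, and $\Delta a_j=a_{j+1}-a_j$. The letters $c$ and $C$, without arguments, denote positive constants that may change from line to line.

## 3 GENERALIZATION ERROR

The *bias* of a statistic $S$ at epoch $t$ is $|\mathbb ES-\mathbb E\,\mathcal E(\theta_t)|$. It is the size of the remainder in (1) when the penalty is $S-\mathcal E_n(\theta_t)$.

For $0\le j\le n/2$, let $a_j(t)$ be the expected generalization error after $t$ epochs of training on the $n$-term list

$$z_1,z_1,\ z_2,z_2,\ \dots,\ z_j,z_j,\ z_{j+1},z_{j+2},\dots,z_{n-j}.\tag{2}$$

We want $a_0(t)=\mathbb E\,\mathcal E(\theta_t)$. For $j\ge1$ the list leaves an example unused, so $a_j(t)$ has an unbiased estimate. Draw $2j$ distinct indices $i_1,\dots,i_{2j}$ uniformly at random, write $\mathbb E_*$ for the average over this draw, and set

$$H\triangleq\frac1n\sum_{l=1}^j\big(\delta_{z_{i_{j+l}}}-\delta_{z_{i_l}}\big),\qquad V_j(t)\triangleq\mathbb E_*\,q\big(z_{i_1},\theta_t(P_n+H)\big).\tag{3}$$

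Then $\mathbb EV_j(t)=a_j(t)$ and $V_j(0)=\mathcal E_n(\theta_0)$.

To extrapolate to $j=0$, take integers $h,r\ge1$ and the nodes $\mathcal N_h=\{2,3,5\}\cup\{1,4,9,\dots,h^2\}$. Define

$$p_h(u)\triangleq1-\sum_{j\in\mathcal N_h}u^j\prod_{i\in\mathcal N_h\setminus\{j\}}\frac{i}{i-j},\qquad p_h(u)^r=1-\sum_{j\ge1}w_j^{h,r}u^j .$$

Only $j\le5rh^2$ occur in the last sum. Our estimates are built from

$$V^{h,r}(t)\triangleq\sum_jw_j^{h,r}\,V_j(t).$$

**Lemma 1** *There is an absolute constant $K\ge2$ such that*

$$\sum_jw_j^{h,r}=1,\qquad 1+\sum_j(1+j)^2|w_j^{h,r}|\le K^r .$$

*Moreover, $p_h(u)^r/(u-1)^{hr}$ is a polynomial whose coefficients have absolute sum at most $K^r(5eh)^{hr}$.*

PROOF: Both coefficient norms in the statement are submultiplicative, so it suffices to take $r=1$. Lagrange's formula gives $\sum_jw_j\pi(j)=\pi(0)$ for every polynomial $\pi$ of degree below $h$. Taking falling factorials for $\pi$ shows that $p_h$ vanishes to order at least $h$ at $1$.

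For $1\le l\le h$,

$$\prod_{i\le h,\ i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2\,(h!)^2}{(h-l)!\,(h+l)!}\le2 .$$

Hence $|w_{l^2}|\le60/|(l^2-2)(l^2-3)(l^2-5)|=\mathcal O(l^{-6})$. The weights at $j=2,3,5$ are bounded in $h$, because $\prod_{i\ge1}|1-j/i^2|^{-1}$ converges. This gives $K$.

Finally, the quotient of $u^j$ on division by $(u-1)^h$ is $\sum_{i=0}^{j-h}\binom{j-1-i}{h-1}u^i$. Its coefficients sum to $\binom jh\le(5eh)^h$. The remainders of these divisions cancel in $p_h$. ∎

## 4 ARBITRARY ERROR SURFACES

By Lemma 1, the extrapolation is accurate if the high-order differences of $j\mapsto a_j(t)$ are small. We first bound such differences in a combinatorial setting, and then reduce gradient descent to that setting.

### 4.1 The Effect of Duplication

Let $\mu$ be a strictly positive probability on a finite set $\Omega$. Expectations, norms and inner products on $\Omega^m$ refer to the product measure, also written $\mu$. Let $E_i$ average over coordinate $i$. For complex $u$ and $S\subseteq\{1,\dots,m\}$ put

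$$T_u\triangleq\prod_{i=1}^m\big((1-u)E_i+uI\big),\qquad D_S\triangleq\prod_{i\in S}(I-E_i).$$

Every $f$ is the orthogonal sum of the components $f^S=D_S\prod_{i\notin S}E_if$, and $T_uf=\sum_Su^{|S|}f^S$.

Fix $b>0$. Call $f:\Omega^m\to[0,e^b]$ *spread* if $\mathbb E[f\mid X_S]\le2^{|S|}$ everywhere, for every $S$, including $S=\emptyset$. Part (a) of the next lemma is a form of the level inequality of Keller, Lifshitz and Marcus [12], and its proof follows the method of [11, 12]. Part (b) is an instance of reverse hypercontractivity [13].

**Lemma 2** *Let $f,g$ be spread and let $0<v\le\frac1{24}$.*

*(a) If $|u|=v$, then $|\langle f,T_ug\rangle|\le e^{24vb}$.*

*(b) If $\mathbb Ef=\mathbb Eg=1$, then $\langle f,T_vg\rangle\ge e^{-8vb}$.*

PROOF: (a) Put $\alpha=1/(12v)\ge2$ and $\beta=(\alpha+1)\sqrt{2v}$. For vectors $a,y$ in a Euclidean space, Taylor's theorem gives

$$|a+y|^\alpha\le|a|^\alpha+\alpha|a|^{\alpha-2}\langle a,y\rangle+\tfrac12\alpha(\alpha-1)(|a|+|y|)^{\alpha-2}|y|^2 .$$

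By considering whether $|y|\le|a|/\alpha$, we see that the last term is at most

$$\tfrac e2\alpha(\alpha-1)|a|^{\alpha-2}|y|^2+\big((\alpha+1)|y|\big)^\alpha .$$

Take $y=\sqrt{2v}\,\xi$ with $\xi$ a centered random vector. Since $2ev(\alpha-1)\le1$, Bernoulli's inequality yields

$$\mathbb E|a+\sqrt{2v}\,\xi|^\alpha\le\big(|a|^2+\mathbb E|\xi|^2\big)^{\alpha/2}+\beta^\alpha\,\mathbb E|\xi|^\alpha .\tag{4}$$

It follows that every real function $G$ on $\Omega^m$ satisfies

$$\|T_{\sqrt{2v}}\,G\|_\alpha^\alpha\le\sum_S\beta^{\alpha|S|}\,\mathbb E_{X_S}\|D_SG(X_S,\cdot)\|_2^\alpha .\tag{5}$$

To prove (5) by induction, apply the case $m-1$ with $X_m$ fixed. Then, for each $S\subseteq\{1,\dots,m-1\}$, apply (4) to the vector-valued function $X_m\mapsto D_SG(X_S,\cdot,X_m)$. This produces the terms $S$ and $S\cup\{m\}$.

Let $M\le e^b$ be the supremum of $\|T_{\sqrt v}f\|_2$ over spread functions of at most $m$ variables. Take such an $f$ and put $G=T_{\sqrt{v/2}}f$.

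Fixing $i$ coordinates of $f$ and averaging over some others gives $2^i$ times a spread function. So $D_Sf(X_S,\cdot)$ is a linear combination of spread functions whose coefficients have absolute sum $3^{|S|}$. Consequently

$$\|D_SG(X_S,\cdot)\|_2\le\big(3\sqrt{v/2}\big)^{|S|}M .$$

We also have

$$\sum_S\|D_SG\|_2^2=\sum_Sv^{|S|}\|f^S\|_2^2\le M^2$$

and

$$\beta^\alpha\big(3\sqrt{v/2}\big)^{\alpha-2}=\tfrac{8\alpha}3\big(3(\alpha+1)v\big)^\alpha\le\alpha\big(\tfrac38\big)^{\alpha-1}\le1 .$$

Substituting these three bounds in (5) gives $\|T_vf\|_\alpha\le M$. Since $\mathbb Ef\le1$ and $f\le e^b$, Hölder's inequality gives

$$\|T_{\sqrt v}f\|_2^2=\langle f,T_vf\rangle\le\|f\|_{\alpha/(\alpha-1)}\,M\le e^{b/\alpha}M .$$

Thus $M\le e^{12vb}$. By Cauchy–Schwarz, $|\langle f,T_ug\rangle|\le\|T_{\sqrt v}f\|_2\|T_{\sqrt v}g\|_2\le M^2$.

(b) Put $p=1/(1+4v)$. We claim that $\langle f,T_vg\rangle\ge\|f\|_p\|g\|_p$ for all nonnegative $f,g$. The kernel of $T_v$ is nonnegative, so we may integrate one coordinate at a time. It therefore suffices to treat $m=1$ with $\mathbb Ef=\mathbb Eg=1$.

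Let $s=2-\mathbb E\sqrt f-\mathbb E\sqrt g$. Then

$$\mathbb E(\sqrt f-\sqrt g)^2\le2\mathbb E(\sqrt f-1)^2+2\mathbb E(\sqrt g-1)^2=4s,$$

so $\mathbb Efg\ge2\mathbb E\sqrt{fg}-1\ge1-4s$. Hence

$$\langle f,T_vg\rangle=1-v+v\,\mathbb Efg\ge1-v\min\{1,4s\}\ge e^{-8vs}.$$

Hölder's inequality gives $\|f\|_p\le(\mathbb E\sqrt f)^{8v}\le e^{-8v(1-\mathbb E\sqrt f)}$, and likewise for $g$. This proves the claim.

Finally, $\mathbb Ef=1$ and $f\le e^b$ imply $\mathbb Ef^p\ge e^{-b(1-p)}$, that is, $\|f\|_p\ge e^{-4vb}$. ∎

A *rectangle* is a set $A\times B$ with $A,B\subseteq\Omega^m$.

**Lemma 3** *Let $m\ge3$. Suppose $F:\Omega^m\times\Omega^m\to[-1,1]$ is constant on each cell of a partition into at most $N$ rectangles. Let $e_j=\mathbb EF(X,Y)$, where $X\sim\mu$, and $Y$ copies $X$ on a uniformly random set of $j$ coordinates and is drawn afresh elsewhere. Then for $1\le k\le m$ and $b\ge\ln N+k\ln m$,*

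$$|\Delta^ke_0|\le(130\,b/m)^k .$$

PROOF: Define the complex measure

$$\nu_u(X,Y)=\mu(X)\mu(Y)\prod_{i=1}^m\Big(1-u+u\,\frac{\mathbf 1\{X_i=Y_i\}}{\mu(X_i)}\Big).$$

It is a probability when $0\le u\le1$, and

$$\int F\,d\nu_u=\sum_j\binom mju^j(1-u)^{m-j}e_j=\sum_i\binom miu^i\,\Delta^ie_0 .\tag{6}$$

*Decomposition.* We split each side of each rectangle greedily, as in [14, 15]. As long as the remaining set $R$ has $\mu(R)\ge e^{-b}$, choose $I$ and $\xi\in\Omega^I$ to maximize $2^{-|I|}\mu(R\mid X_I=\xi)$. Then remove the piece

$$R\cap\{X_I=\xi\}=\{\xi\}\times A_1 .$$

Comparison with $I=\emptyset$ gives $\mu(A_1)\ge2^{|I|}e^{-b}$, so $|I|\le b/\ln2$. By maximality, $f=\mathbf 1_{A_1}/\mu(A_1)$ is spread. Call the product of two removed pieces, one from each side of the same rectangle, a *good cell*.

*A good cell.* Let $W$ be a good cell with data $(I,\xi,f)$ and $(J,\eta,g)$. For $S\subseteq J\setminus I$, obtain $f_S$ from $f$ by setting $X_S=\eta_S$ and averaging over the rest of $J\setminus I$. Define $g_U$ for $U\subseteq I\setminus J$ symmetrically. Then $2^{-|S|}f_S$ and $2^{-|U|}g_U$ are spread functions of the coordinates outside $I\cup J$. The functions $f_\emptyset$ and $g_\emptyset$ have mean one.

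Write $c_i=\mathbf 1\{\xi_i=\eta_i\}/\mu(\xi_i)$. Integrating coordinate by coordinate gives

$$\frac{\nu_u(W)}{\nu_0(W)}=\prod_{i\in I\cap J}(1-u+uc_i)\ \sum_{S,U}u^{|S|+|U|}(1-u)^{|I\triangle J|-|S|-|U|}\,\langle f_S,T_ug_U\rangle .$$

Let $|u|=v\le\frac1{24}$. By Lemma 2(a), the sum has modulus at most $(1+3v)^{|I\triangle J|}e^{24vb}$. At $u=v$ all its terms are nonnegative, and by Lemma 2(b) the term $S=U=\emptyset$ is at least $(1-v)^{|I\triangle J|}e^{-8vb}$. Also $|1-u+uc_i|\le\frac{1+v}{1-v}(1-v+vc_i)$. Since $|I\cup J|\le2b/\ln2$, we obtain

$$|\nu_u(W)|\le\Big(\frac{1+3v}{1-v}\Big)^{|I\cup J|}e^{32vb}\,\nu_v(W)\le e^{45vb}\,\nu_v(W).$$

*Summation.* Write $F=F_1+F_2$, where $F_1$ equals $F$ on the good cells and is zero elsewhere. The good cells are disjoint, so $|\int F_1\,d\nu_u|\le e^{45vb}$ on the circle $|u|=v$. Take $v=k/(45b)$, which is allowed because $b\ge k$. Cauchy's estimate in (6), together with $\binom mk\ge(m/k)^k$, bounds the contribution of $F_1$ to $|\Delta^ke_0|$ by $(45e\,b/m)^k$.

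For every $j$, both $X$ and $Y$ have law $\mu$. The pair therefore lies outside the good cells with probability at most $2Ne^{-b}\le2m^{-k}$. So $F_2$ contributes at most $2^{k+1}m^{-k}\le(4b/m)^k$. Since $45e+4<130$, the lemma follows. ∎

### 4.2 The Bias of the Extrapolated Estimate

**Theorem 1** *Assume A1. Let $dt\le n$, $20rh^2\le n$ and $0<\gamma\le1$. For every $P$ and every $\theta_0\in\Theta$,*

$$\big|\mathbb E\,\mathcal E(\theta_t)-\mathbb EV^{h,r}(t)\big|\le LK^r\Big\{\gamma+\Big(\frac{C_0\,hb}{n}\Big)^{hr}\Big\},$$

*where $C_0=9000$ and*

$$b=2dt\Big(\kappa t+\ln\frac{2n^2(1+\epsilon L)}{\gamma}\Big)+hr\ln n .$$

PROOF: For the analysis only, consider a second iteration from $\theta_0$. In it, every coordinate of every gradient $\nabla q(z_i,\cdot)$ is rounded to the nearest multiple of

$$\tau=\frac{L\gamma e^{-\kappa t}}{(1+\epsilon L)\,n}.$$

The exact update is $e^\kappa$-Lipschitz. So on any training list the two iterations differ at epoch $t$ by at most $\epsilon\sqrt d\,\tau te^{\kappa t}\le\gamma$. If $\tilde a_j$ is the analogue of $a_j(t)$ for the rounded iteration, then $|\tilde a_j-a_j(t)|\le L\gamma$.

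Up to epoch $t$ the rounded iterates range over a finite set. An example thus enters only through finitely many finite-valued measurable functions. Let $\Omega$ consist of their joint values of positive probability, with the induced law $\mu$.

Fix $i\le n/4$ and let $m=\lfloor n/4\rfloor\ge n/5$. In the list (2) with $i$ duplicates, choose two disjoint blocks $X,Y$ of $m$ unduplicated entries, and condition on all other entries. Let $F(X,Y)$ be the generalization error of the rounded iterate at epoch $t$, divided by $L$.

At each step, record the sum of the rounded gradients over $X$ and the sum over $Y$. The record determines all the iterates. Given those iterates, producing the record is a condition on $X$ together with a condition on $Y$. Hence the records partition $\Omega^m\times\Omega^m$ into rectangles on which $F$ is constant.

A record consists of $2dt$ multiples of $\tau$, each of modulus at most $2mL$. So there are at most $N=(2nL/\tau)^{2dt}$ records, and $b\ge\ln N+hr\ln m$.

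Training is symmetric in the entries of the list. Averaging $Le_j$ over the conditioned entries therefore gives $\tilde a_{i+j}$, and Lemma 3 yields

$$|\Delta^{hr}\tilde a_i|\le L\,(650\,b/n)^{hr}\qquad(0\le i\le n/4).$$

Write $p_h(u)^r=(u-1)^{hr}\sum_ic_iu^i$. Only $i\le n/4$ occur here, so by Lemma 1,

$$\Big|\tilde a_0-\sum_jw_j^{h,r}\tilde a_j\Big|=\Big|\sum_ic_i\,\Delta^{hr}\tilde a_i\Big|\le LK^r\,(3250e\,hb/n)^{hr}.$$

Replacing each $\tilde a_j$ by $a_j(t)$ costs at most $LK^r\gamma$ in all. ∎

**Corollary 1** *Assume A1, with $\epsilon$ and $L$ bounded by constants. The following hold for large $n$, uniformly in $P$, $\theta_0$, $d$ and the loss.*

*(a) Let $d\le n/\ln^4n$ and $r=\lceil\sqrt{n/d}\,\rceil$. There is $c>0$ such that $V^{1,r}(t)$ has bias at most $2Le^{-\sqrt{n/d}}$ for all $t\le t_1=\lfloor c\sqrt{n/d}\rfloor$. If moreover $\|I-\epsilon\nabla^2q\|\le\frac34$ everywhere, then $V^{1,r}(\min\{t,t_1\})$ has bias $\mathcal O(e^{-c_1\sqrt{n/d}})$ at every epoch $t$, for some $c_1>0$.*

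*(b) Fix $0<\eta<1$ and let $h=\lfloor n^{\eta/3}\rfloor$. If $dt(1+\kappa t)\le n^{1-\eta}$, then $V^{h,1}(t)$ is bounded by $KL$ and has bias at most $2KLe^{-h}$.*

PROOF: (a) Take $\gamma=(eK)^{-r}$. Then $b/n=\mathcal O(c)+o(1)$, so $C_0b/n\le1/(eK)$ when $c$ is small. For the second claim use $|\theta_{s+1}-\theta_s|\le\epsilon L(3/4)^s$.

(b) Take $\gamma=e^{-h}$. Then $hb/n\to0$. ∎

Saddle points, flat minima and unstable learning rates are all allowed here. For a convex loss with $\epsilon L\le2$, part (b) covers $n^{1-\eta}/d$ epochs, however flat the minimum is.

## 5 GENERALIZATION AT ALL EPOCHS

We now fix the machine, the loss and the learning rate, as in [3].

### 5.1 The Corrected Penalty

To reach all epochs we use one more assumption.

**A2** The error $\mathcal E$ has a critical point $\theta^*$ in the interior of $\Theta$ with $\|I-\epsilon\nabla^2\mathcal E(\theta^*)\|<1$.

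This says that $\theta^*$ is a nondegenerate local minimum, as in [3], and that the learning rate is stable there. Other critical points may exist. The *basin* of $\theta^*$ is the set of initial points for which the unprojected iteration on $\mathcal E$ stays in the interior of $\Theta$ and converges to $\theta^*$.

Later epochs depend on more sums of the data, and so need larger extrapolation weights. Under A2 they also change the error less. We therefore extrapolate the *change* in error at each epoch with its own weights. For $s\ge1$ put

$$k=\Big\lceil\frac{\sqrt n}{\ln n}\Big\rceil,\qquad r_s=\min\Big\{\Big\lceil\frac s{\ln n}\Big\rceil,\,k\Big\},\qquad h_s=\Big\lceil\frac k{r_s}\Big\rceil .$$

Then $h_s\le k\le h_sr_s\le2k$, so at most $10k^2=o(n)$ examples are ever duplicated. For large $n$ define

$$R_n(t)\triangleq\mathcal E_n(\theta_0)+\sum_{s=1}^t\big[V^{h_s,r_s}(s)-V^{h_s,r_s}(s-1)\big],\qquad C^*(n,d,t)\triangleq R_n(t)-\mathcal E_n(\theta_t).$$

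To describe the size of this penalty, let

$$J_s(Q)=I-\epsilon\nabla^2\mathcal E_Q(\theta_s(Q)),\qquad J_{t,s}(Q)=J_{t-1}(Q)\cdots J_{s+1}(Q),$$

where an empty product is $I$ and the argument $P_n$ is omitted. With $g_i(s)=\nabla q(z_i,\theta_s)$ and $\bar g(s)=\nabla\mathcal E_n(\theta_s)$, put

$$\Gamma(t)\triangleq\frac{\epsilon}{n(n-1)}\sum_{i=1}^n\sum_{s=0}^{t-1}g_i(t)'J_{t,s}\big(g_i(s)-\bar g(s)\big).$$

Finally, let

$$\omega(x)=x+\sup\big\{\|\nabla^2q(z,\theta)-\nabla^2q(z,\vartheta)\|:\ z\in\mathcal Z,\ |\theta-\vartheta|\le x\big\}.$$

By A1, $\omega(x)\to0$ as $x\to0$. By convexity of $\Theta$, $\omega(\lambda x)\le(1+\lambda)\omega(x)$.

**Theorem 2** *Assume A1.*

*(i) There is $c>0$ such that, for all large $n$,*

$$\big|\mathbb E\,\mathcal E(\theta_t)-\mathbb E\,\mathcal E_n(\theta_t)-\mathbb E\,C^*(n,d,t)\big|\le\exp\Big(-\frac{\sqrt n}{\ln n}\Big)\tag{7}$$

*for every $P$, every $\theta_0\in\Theta$ and every $t\le c\sqrt n$.*

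*Now assume A2 as well, and let $\Theta_0$ be a compact subset of the basin of $\theta^*$.*

*(ii) For all large $n$, (7) holds for every $\theta_0\in\Theta_0$ and every $t\ge0$.*

*(iii) Outside an event of probability $\mathcal O(e^{-cn})$, uniformly in $t\ge0$ and $\theta_0\in\Theta_0$,*

$$C^*(n,d,t)=\Gamma(t)+\mathcal O\big(\omega(1/n)/n\big),\qquad\Gamma(t)=\mathcal O(1/n).$$

*Outside the same event, uniformly in $t\ge0$ and in $\theta_0$ in a fixed ball about $\theta^*$,*

$$C^*(n,d,t)=C(n,d,t)+\mathcal O\big(\omega(|\nabla\mathcal E_n(\theta_0)|+1/n)/n\big).$$

PROOF: *Part (i).* Let $1\le s\le c\sqrt n$ with $c\le1$. Then $r_s\ge s/\ln n$, so $h_s\le2k/r_s\le4\sqrt n/s$. Apply Theorem 1 at epochs $s$ and $s-1$, with $(h,r)=(h_s,r_s)$ and $\gamma=(e^2K)^{-k}$. In both cases $b\le Cs(s+k)+2k\ln n$, whence

$$\frac{h_sb}{n}\le\frac{4C(s+k)}{\sqrt n}+\frac{2k^2\ln n}{n}=\mathcal O\Big(c+\frac1{\ln n}\Big).$$

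Choose $c$ so small that $C_0h_sb/n\le1/(e^2K)$ for large $n$. Each of the two biases is then at most $2Le^{-2k}$. Summing over $s$ bounds the left side of (7) by $4L\sqrt n\,e^{-2k}=o(e^{-k})$.

*Stability.* By A2 there are a closed ball $U$ about $\theta^*$, interior to $\Theta$, and a number $\rho_0<1$ with $\|I-\epsilon\nabla^2\mathcal E\|\le\rho_0$ on $U$. Enlarge $\Theta_0$ to include $U$, and fix $\rho\in(\rho_0,1)$.

The open ball of half the radius is invariant under the iteration on $\mathcal E$. By compactness, all trajectories of that iteration from $\Theta_0$ lie in it at some common epoch $t_0$. Until then they keep a positive distance from the boundary of $\Theta$.

Call $Q$ *$\eta$-close* if the gradient and Hessian of $\mathcal E_Q$ are uniformly within $\eta$ of those of $\mathcal E$. Choose $\eta$ so small that the following hold for every $\eta$-close $Q$. The trajectories from $\Theta_0$ lie in $U$ at epoch $t_0$ without having touched the boundary. The update maps $U$ into itself, and $\|I-\epsilon\nabla^2\mathcal E_Q\|\le\rho$ on $U$. The projection then never acts, and

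$$\|J_{t,s}(Q)\|\le C\rho^{t-s},\qquad|\theta_{s+1}(Q)-\theta_s(Q)|\le C\rho^s .\tag{8}$$

Let $\mathcal G$ be the event that $P_n$ is $\eta/2$-close. Uniform continuity, a finite net of $\Theta$ and Hoeffding's inequality give $\mathbb P(\mathcal G^c)=\mathcal O(e^{-cn})$. For large $n$, on $\mathcal G$, every $Q_a=P_n+aH$ with $0\le a\le1$ and $j\le10k^2$ is $\eta$-close. In particular,

$$|V_j(s)-V_j(s-1)|\le C\rho^s\quad\text{on }\mathcal G .\tag{9}$$

*Part (ii).* Let $t>t_1=\lfloor c\sqrt n\rfloor$, with $c$ from part (i). On $\mathcal G$, (8) and (9) give

$$|R_n(t)-R_n(t_1)|+|\mathcal E(\theta_t)-\mathcal E(\theta_{t_1})|\le CK^k\rho^{t_1}.$$

The weights are constant on each of at most $k$ intervals of epochs, and the sum defining $R_n$ telescopes on each interval. Hence $|R_n(t)|\le L+2kLK^k$ for every sample and every $t$. Since $\ln K^k=o(\sqrt n)$, the bias at $t$ exceeds that at $t_1$ by at most

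$$CK^k\rho^{t_1}+CkK^k\,\mathbb P(\mathcal G^c)=o(e^{-k}).$$

*Part (iii).* We work on $\mathcal G$. The bound $\Gamma(t)=\mathcal O(1/n)$ follows from (8). Differentiating the iteration gives

$$\frac{d}{da}\theta_t(Q_a)=-\epsilon\sum_{s<t}J_{t,s}(Q_a)\int\nabla q(z,\theta_s(Q_a))\,H(dz).\tag{10}$$

By (8) this is $\mathcal O(j/n)$, uniformly in $t$. So, as $a$ varies, each integral in (10) changes by $\mathcal O(j^2/n^2)$ and each $J_s(Q_a)$ changes by $\mathcal O(j\,\omega(1/n))$. Replacing factors one at a time and using (8), we find that $J_{t,s}(Q_a)$ changes by $\mathcal O((t-s)\rho^{t-s}j\,\omega(1/n))$. With $\varepsilon_n=\omega(1/n)/n\ge n^{-2}$, it follows that

$$q\big(z_{i_1},\theta_t(P_n+H)\big)=q(z_{i_1},\theta_t)-\epsilon\sum_{s<t}g_{i_1}(t)'J_{t,s}\int\nabla q(z,\theta_s)\,H(dz)+\mathcal O(j^2\varepsilon_n).$$

Given $i_1$, each other index in (3) is uniform on the remaining $n-1$ indices. Thus $\mathbb E_*[H\mid i_1]=(P_n-\delta_{z_{i_1}})/(n-1)$ for every $j$, and

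$$V_j(t)=\mathcal E_n(\theta_t)+\Gamma(t)+\mathcal O(j^2\varepsilon_n).\tag{11}$$

Let $t_2=\lceil A\ln n\rceil$, where $A$ is a large constant. Up to epoch $t_2$ the index $r_s$ is bounded, so $R_n(t)$ telescopes over a bounded number of intervals. Lemma 1 and (11) then give

$$R_n(t)=\mathcal E_n(\theta_t)+\Gamma(t)+\mathcal O(\varepsilon_n)=V_1(t)+\mathcal O(\varepsilon_n)\qquad(t\le t_2).$$

For $t>t_2$, (9) gives

$$|R_n(t)-R_n(t_2)|+|V_1(t)-V_1(t_2)|\le C\sum_{s>t_2}K^{1+s/\ln n}\rho^s=\mathcal O(n^{-2}).$$

So $R_n(t)=V_1(t)+\mathcal O(\varepsilon_n)$ for all $t$. The first claim now follows from (11) with $j=1$.

For the second claim let $\theta_0\in U$ and $\zeta=|\nabla\mathcal E_n(\theta_0)|$. Summing a geometric series in each eigendirection shows that

$$C(n,d,t)=\frac\epsilon{n^2}\sum_{i=1}^n\sum_{s<t}g_i(t)'J_t^{\,t-1-s}g_i(t).$$

The update contracts $U$, so $|\theta_s-\theta_t|\le C\zeta$ and $|\bar g(s)|\le\zeta$. Therefore

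$$g_i(s)-\bar g(s)=g_i(t)+\mathcal O(\zeta),\qquad\|J_{t,s}-J_t^{\,t-1-s}\|\le C(t-s)\rho^{t-s}\omega(\zeta).$$

Summing over $s$ gives $\Gamma(t)=C(n,d,t)+\mathcal O(\omega(\zeta)/n+n^{-2})$. ∎

### 5.2 Relation with the Wang–Venkatesh Penalty

Suppose $\theta_0$ is within $\mathcal O(n^{-\delta})$ of $\theta^*$, as in (1). Then $\nabla\mathcal E_n(\theta_0)=\mathcal O_P(n^{-\delta})$. By part (iii), $C^*(n,d,t)-C(n,d,t)=o_P(1/n)$ uniformly in $t$, and the difference is $\mathcal O_P(n^{-1-\delta})$ if the Hessian is Lipschitz. The gain in (7) thus leaves the penalty unchanged to leading order.

Some correction is necessary. Take $q=\frac12(\theta-z)^2$, $\mathcal Z=\Theta=[-1,1]$, $\epsilon=1$ and $t\ge1$. The remainder in (1) is then exactly $\operatorname{Var}(z)/n^2$.

Away from $\theta^*$ the leading term is $\Gamma(t)$, in which a product of matrices along the path replaces the power of a single matrix. This first-order sensitivity is familiar from [5, 6]. What is new in Theorem 2 is the remainder (7), attained by a penalty that stays this close to $\Gamma(t)$.

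The average $\mathbb E_*$ in (3) need not be computed exactly for (7) to hold. An average over finitely many random draws has the same expectation.

## 6 LIMITS ON ANY CRITERION

We now show that the square roots above cannot be improved. The obstruction is that of Shamir's secret sharing [16]: $n$ values of a random polynomial of degree below $n$ look like pure noise, yet they determine every further value. We design a loss on which gradient descent performs the interpolation. That gradient descent at high precision can extract examples and compute with them was shown in [17]. Here the computation must use few epochs and few parameters, and the loss must have bounded derivatives.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $n$ be large, $5\le d\le n/\ln^4n$, $\ell=\sqrt{n\ln n/d}$ and $\epsilon=1$. There are a finite set $\mathcal Z$, a box $\Theta\subset\mathbb R^d$, an initial point, and two losses $q_+,q_-$ satisfying A1 with $L=2$, such that:*

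*(a) $\|I-\nabla^2q_+\|\le\frac34$ everywhere. At some epoch $t\le C\ell$ of training with $q_+$, every statistic has bias at least $e^{-C\ell}$ under some $P$.*

*(b) At every epoch $t\ge C\ell$ of training with $q_-$, every statistic has bias at least $1/(64n)$ under some $P$.*

PROOF: *The distributions.* Choose a prime $p\in[n^3,2n^3]$ and let $\mathcal Z=\mathbb F_p^2$. The input $x$ is $0$ with probability $1/n$, and is otherwise uniform on $\mathbb F_p\setminus\{0\}$. The output is $y=f(x)$.

We use two priors on $f$. The first is uniform on polynomials of degree below $n$. The second is uniform on all functions. Under either prior, the values of $f$ at any $n$ distinct points are independent and uniform. So the sample has the same law under both.

Let $D=\lfloor(d-3)/2\rfloor$, $T=\lceil\ell\rceil$ and $M=\lceil4n/(TD)\rceil$. Then $M\ln n=\mathcal O(\ell)$ and $n/(TD)\ge\ln^{3/2}n$. Divide $\mathbb F_p\setminus\{0\}$ as evenly as possible into buckets indexed by $(s,l)$, with $1\le s\le T$ and $1\le l\le D$.

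Call the sample *good* if its inputs are distinct and nonzero and no bucket contains more than $M$ of them. By Chernoff's bound, some bucket overflows with probability $o(1)$. So the sample is good with probability $e^{-1}+o(1)$. For a good sample, the interpolating polynomial has at $0$ the value

$$\hat y=\sum_iy_i\prod_{j\ne i}\frac{x_j}{x_j-x_i}.$$

*Interpolation by sums.* Represent residues by $0,\dots,p-1$, and pack up to $2M$ of them as digits in base $np$. Adding $n$ such integers causes no carries, and the sum is below $N=(np)^{2M}$. Fix a generator $g$ of $\mathbb F_p^\times$. We define three integer-valued functions.

1. If $x$ lies in bucket $(s,l)$, let $A_{s,l}(z)$ have digits $x^0,\dots,x^M$ modulo $p$. Otherwise let it be $0$. Put $\bar A_{s,l}=\sum_jA_{s,l}(z_j)$. By Newton's identities, a set of at most $M$ distinct inputs is determined by the sum of their digit strings. We say that this sum *encodes* the set.

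2. Suppose $A$ encodes the nonzero inputs $x^{(1)}<\dots<x^{(m)}$, where $m\le M$. Then $B(z,A)$ has two digits for each $i\le m$, and its other digits are $0$. The first is the discrete logarithm $\log_g\big(x/(x-x^{(i)})\big)$ if $x\notin\{0,x^{(i)}\}$, and is $0$ otherwise. The second is $2^{-s}y$ modulo $p$ if $x=x^{(i)}$, where $(s,l)$ is the bucket of $x$, and is $0$ otherwise. For all other $A$ set $B(z,A)=0$. Put $\bar B_{s,l}=\sum_jB(z_j,\bar A_{s,l})$.

3. If $0\le B<N$ has digit pairs $(b_i,c_i)$, let $Y(B)=\sum_ic_ig^{b_i}$ modulo $p$.

Note that $B(z,0)=0$ and $Y(0)=0$. On a good sample, $2^sY(\bar B_{s,l})$ is the contribution of bucket $(s,l)$ to $\hat y$. Hence

$$\sum_{s,l}2^s\,Y(\bar B_{s,l})\equiv\hat y\pmod p.\tag{12}$$

*The losses.* The parameters are a clock $u$, an accumulator $\sigma$ and an output $\xi$, all in $[-1,1]$, and registers $\alpha_l,\beta_l\in[-\frac1n,\frac1n]$ for $l\le D$. If one coordinate is left over, it ranges over $[-1,1]$ and adds half its square to the loss. Training starts with $u=\frac12$ and all other coordinates zero.

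Let $\chi$ be the Legendre symbol modulo $p$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and is supported in $[-\frac14,\frac14]$. Put

$$\Lambda=nN2^{T+3},\qquad\tau_0=1,\qquad\tau_{i+1}=(\tau_i/\Lambda)^5 .$$

Then $\ln(1/\tau_4)=\mathcal O(\ell)$. Define

$$\begin{aligned}
G={}&\tau_1\sum_{s,l}\alpha_l\,A_{s,l}(z)\,\phi(2^su-1)+\tau_2\sum_l\sum_{0\le A<N}\beta_l\,B(z,A)\,\phi\Big(\frac{n\alpha_l}{\tau_1}-A\Big)\\
&+\tau_3\sum_l\sum_{0\le B<N}\sigma\,Y(B)\,\phi\Big(\frac{n\beta_l}{\tau_2}-B\Big)+\tau_4\,\xi\,\phi(2^{T+3}u-1)\sum_{i\in\mathbb Z}\chi(i)\,\phi\Big(\frac{2^T\sigma}{\tau_3}-i\Big)
\end{aligned}$$

and

$$q_\pm=\tfrac14(u^2+\sigma^2)+\tfrac12\sum_l(\alpha_l^2+\beta_l^2)\pm\tfrac12\xi^2-\tfrac18\mathbf 1\{x=0\}\chi(y)\,\xi-G .$$

In each sum over $s$, $A$, $B$ or $i$, the bumps have disjoint supports. The bumps multiplied by $\tau_{j+1}$ have amplitude at most $\tau_{j+1}\Lambda$, and their arguments have slope at most $\Lambda/\tau_j$. So all partial derivatives of $G$ of order at most three are $\mathcal O(d/\Lambda)=o(n^{-3})$. This gives $L=2$ and $\|I-\nabla^2q_+\|\le\frac34$.

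*The trajectory.* We claim that, for every sample, each product of bumps in $G$ is locally constant at each iterate, and that

$$u(t)=2^{-t-1},\qquad\alpha_l(s)=\frac{\tau_1\bar A_{s,l}}n,\qquad\beta_l(s+1)=\frac{\tau_2\bar B_{s,l}}n\qquad(1\le s\le T),$$

with the registers zero at all other epochs. We also claim that $\sigma$ is zero through epoch $2$, and that

$$\sigma(s+2)=\tfrac12\sigma(s+1)+\tau_3\sum_lY(\bar B_{s,l})\qquad(1\le s\le T).$$

These claims follow together by induction on the epoch. Where the bumps are locally constant, only the linear factors of $G$ are differentiated, and this gives the displayed updates. The displayed values in turn put the argument of each bump in $u$, $\alpha_l$ or $\beta_l$ either at $0$ or outside the support of $\phi$. The last term of $G$ vanishes near the iterate except at epoch $T+2$. At that epoch $2^T\sigma/\tau_3$ is the integer on the left of (12), so the bumps in $\sigma$ are locally constant too. None of these coordinates reaches the boundary of the box.

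Suppose no training input is $0$. Then $\xi$ is zero through epoch $T+2$, and $\xi(T+3)$ is $\tau_4$ times $\chi$ of that integer. Under $q_-$, the output then doubles at each epoch until the projection holds it at $\pm1$.

For $q_+$ take $t=T+3$ and $a=\tau_4$. For $q_-$ take any $t\ge T+3+\log_2(1/\tau_4)$ and $a=1$. In both cases $|\xi(t)|\le a$ when no training input is $0$, and $\xi(t)=a\chi(\hat y)$ on a good sample.

*The bias.* Let $z_0=(x_0,y_0)$ be a test example. At epoch $t$ all registers vanish, so

$$q_\pm(z_0,\theta_t)=(\text{a function of the sample alone})-\tfrac18\mathbf 1\{x_0=0\}\chi(y_0)\,\xi(t).$$

The first term has the same mean under both priors. So does the second on the event that $x_0,\dots,x_n$ are not all distinct.

When they are all distinct, the second term has mean zero under the second prior. Under the first prior, if $x_0=0$ and the sample is good, then $y_0=\hat y$ and this value is uniform. The two prior means of the generalization error therefore differ by at least

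$$\frac a{8n}\Big\{\Big(1-\frac1p\Big)\mathbb P(\text{good})-\mathbb P(\text{overflow})\Big\}\ge\frac a{32n}.$$

Every statistic has the same mean under the two priors. Its bias is thus at least $a/(64n)$ for some $f$. This proves both parts. ∎

### 6.1 Relation with the Upper Bounds

Corollary 1(a) and Theorem 3 match up to a factor $\sqrt{\ln n}$, both in the number of epochs and in the exponent of the bias.

For fixed $d$, the losses can be made independent of $n$. Use $\Theta=[-1,1]^d$, which changes only $L$. Take the disjoint union of the example spaces over $n$, and add three limit points, one for each value of $\mathbf 1\{x=0\}\chi(y)$, at which $G=0$. This space is compact. Since $G$ and its first three derivatives tend to zero, A1 holds on it.

For $q_+$, the update is then a contraction of $\Theta$ into its interior under every distribution. So A2 and (8) hold for all distributions with the same constants, and (7) holds uniformly in $P$. By Theorem 3(a), the best remainder that is uniform in $t$ and $P$ for this one loss is $\exp(-n^{1/2+o(1)})$.

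Luo and Barber [18] limit the power of black-box tests of an algorithm's risk. Theorem 3 concerns bias, and it applies even to a statistic designed with full knowledge of the loss.

## 7 CONCLUSIONS

The product $dt^2$ decides whether gradient descent admits an accurate information criterion on every smooth error surface. Below a small multiple of $n$, the bias can be made $\mathcal O(e^{-\sqrt{n/d}})$. Above a large multiple of $n\ln n$, every criterion can be wrong by order $1/n$. For a fixed machine in the basin of a nondegenerate minimum, the restriction on time disappears. A penalty with the usual leading term then has remainder $\exp(-n^{1/2+o(1)})$, and in the worst case the exponent $\frac12$ is the best possible.

These results, like (1), concern expectations at a nonrandom epoch. They do not by themselves bound the error at a stopping time chosen from the data, which also depends on the fluctuations of the criterion. The lower bounds are minimax statements, in which the unfavorable distribution depends on $n$. Our constants are large, and the logarithmic gaps between the upper and lower bounds remain open.
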